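\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LTL}{\textsc{ltl}\xspace}
\newcommand{\QLTL}{\textsc{qltl}\xspace}
\newcommand{\MSO}{\textsc{mso}\xspace}
\newcommand{\MSOU}{\textsc{mso+u}\xspace}
\newcommand{\DQLTL}{\textsc{qltl}$(D)$\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Tr}{\mathtt{Tr}}
\newcommand{\Ag}{\mathtt{Ag}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Til}{\mathcal{T}}

\title{A Classification of Skolem Semantics for QLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classic and Behavioral QLTL differ in which input values a Skolem function
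may read at each instant. In this paper we let this choice vary. A
\emph{dependency pattern} $D$ assigns to each existential block and each
instant a fixed set of readable positions of the universal blocks. The logic
QLTL$(D)$ extends QLTL with the corresponding quantifier, which binds blocks
of any size and can be nested and negated. We prove that QLTL$(D)$ defines
only $\omega$-regular languages if, and only if, $D$ is MSO-definable and
avoids four explicit obstacles. The quantifier then reduces to a sequence of
behavioral prefixes and of their time reversals, and can be effectively
eliminated. For patterns that are MSO-definable or time-invariant, the same
condition characterizes decidability. We also determine the patterns that
admit MSO-definable Skolem functions: they are those that satisfy the
condition and need no time reversal.
\end{abstract}

\section{Introduction}

Planning and synthesis ask for a function from the behavior of an environment
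to the behavior of an agent. In logic this is a Skolem function, and
Quantified Linear-Time Temporal Logic (\QLTL)~\cite{SVW87} can assert that
one exists. However, the Skolem functions of \QLTL read entire traces, future
included. De Giacomo and Perelli~\cite{DP21} therefore restricted what they
can read. In \emph{Behavioral} \QLTL, an existential variable reads the past
and present of the universal variables quantified before it. In
\emph{Weak-Behavioral} \QLTL, it also reads the past of all the others. Both
logics are decidable.

These three semantics are points in a much larger space. A sensor may be
delayed or sampled. A controller may retain only a window of the past, or
have a preview of some input. A choice may be made in hindsight, on the basis
of a complete record of some signal. This raises the question behind all
three: which restrictions on the dependencies of Skolem functions give a
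well-behaved temporal logic?

For causal processes with perfect recall, the answer is the absence of
\emph{information forks}: the processes must be ordered by what they
know~\cite{PR90,FS05}. This answer does not carry over. We shall see that
undecidability arises with a single agent, and also with two agents one of
which is at least as well informed as the other at every instant.

In this paper we answer the question for \emph{dependency patterns}. A pattern
$D$ has finitely many universal and existential blocks, and fixes in advance
which positions of the former each position of the latter can read. It
induces a quantifier, and \DQLTL is the closure of \QLTL under this
quantifier, ordinary quantification, and Boolean connectives. The pattern is
fixed, whereas the number of variables in a block is up to the formula. We
isolate four obstacles, called \emph{forks}, \emph{holes}, \emph{crossings},
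and \emph{prophecies}. We call $D$ \emph{tame} if it is definable in Monadic
Second-Order Logic (\MSO) and has none of them. Tameness can be checked from
an \MSO definition of $D$.

We prove that, for every pattern $D$, the logic \DQLTL defines only
$\omega$-regular languages exactly when $D$ is tame
(Theorem~\ref{thm:main}). If $D$ is \MSO-definable or time-invariant, then
tameness is also equivalent to the decidability of \DQLTL
(Theorems~\ref{thm:main} and~\ref{thm:invariant}). Forks, holes, and
crossings give undecidability with one quantifier in front of an \LTL
formula. A prophecy can consist of a single bit that reads the future. We
show that it suffices to express that a sequence of numbers tends to
infinity, and we derive the undecidability of the full logic from that of
\MSOU.

The proof also describes the tame quantifiers. After a regular re-encoding,
each is a sequence of behavioral prefixes and of their mirror images in time,
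which we call \emph{retrograde}. Retrograde quantifiers express infinite hat
puzzles and may have no Borel Skolem function, yet they can be eliminated.
Finally, we prove that a pattern admits \MSO-definable Skolem functions for
all $\omega$-regular specifications with parameters exactly when it is tame
and has no retrograde part (Theorem~\ref{thm:definable}). In this sense,
nested Behavioral \QLTL already accounts for every pattern whose Skolem
functions can be described by finite automata.

\section{Quantified Linear-Time Temporal Logic}

Formulas of \LTL are evaluated at instant $0$ of an \emph{interpretation},
which assigns a truth value to each variable at each instant in $\N$. We take
\QLTL to be the closure of \LTL under Boolean connectives and quantifiers
$\exists x$, where $x$ ranges over whole traces. A function between sets of
$\omega$-words is \emph{definable} if its graph is $\omega$-regular. We work
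in ZFC and use the following known results.

\begin{itemize}
\item[(F1)] \QLTL, \MSO over $(\N,<)$, and deterministic parity automata
define the same languages, the $\omega$-regular ones. The translations are
effective and emptiness is decidable~\cite{SVW87,Tho97}. First-order logic on
$\omega$-words translates effectively into \LTL~\cite{GPSS80}.

\item[(F2)] From an $\omega$-regular $L\subseteq(\Pi\times\Gamma)^\omega$ one
can compute a definable $g:\Pi^\omega\to\Gamma^\omega$ such that
$(\pi,g(\pi))\in L$ whenever $(\pi,y)\in L$ for some $y$~\cite{Sie75}.

\item[(F3)] In a parity game with finitely many priorities, on a possibly
infinite arena, the winner has a positional winning strategy~\cite{Zie98}.

\item[(F4)] It is undecidable whether a finite set of Wang tiles, i.e., unit
squares with colored sides, tiles the plane with matching
colors~\cite{Ber66}.

\item[(F5)] \MSO over $(\N,<)$ is undecidable when extended with the
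predicate $U_1(X)$, stating that the distances between consecutive elements
of $X$ are unbounded. This extension is effectively equivalent to
\MSOU~\cite{BPT16,BDGPS20}.
\end{itemize}

\section{Skolem Functions for Dependency Patterns}

We now turn the dependencies of a Skolem function into a parameter of the
logic.

\begin{definition}[Dependency pattern]
A \emph{pattern} $D$ consists of a finite set $\Tr$ of \emph{tracks}, a
finite set $\Ag$ of \emph{agents}, and a set $D(e,t)\subseteq\Tr\times\N$ for
each $e\in\Ag$ and $t\in\N$. If $(a,s)\in D(e,t)$, we say that the output
cell $(e,t)$ \emph{reads} the input cell $(a,s)$.

Let $\Sigma=\prod_{a\in\Tr}\Sigma_a$ and $\Gamma=\prod_{e\in\Ag}\Gamma_e$ be
finite nonempty alphabets. A function
$\theta:\Sigma^\omega\to\Gamma^\omega$ is a \emph{$D$-Skolem function} if
$\theta(x)_e(t)=\theta(x')_e(t)$ whenever $x_a(s)=x'_a(s)$ for all
$(a,s)\in D(e,t)$.
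\end{definition}

Let $L\subseteq(\Pi\times\Sigma\times\Gamma)^\omega$, where $\Pi$ is a finite
alphabet of parameters. We say that $\theta$ \emph{wins} $L$ on
$\pi\in\Pi^\omega$ if $(\pi,x,\theta(x))\in L$ for all $x$. By $\Q_DL$ we
denote the set of those $\pi$ on which some $D$-Skolem function wins $L$.

\begin{definition}[\DQLTL]
The formulas of \DQLTL are given by
\[
\varphi::=\psi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x\,\varphi
\mid\Q_D\,(X_a)_{a\in\Tr}\,(Y_e)_{e\in\Ag}\,\varphi ,
\]
where $\psi$ is in \LTL and the blocks $X_a,Y_e$ are disjoint finite sets of
variables. If $\varphi$ defines $L$, the last formula defines $\Q_DL$, where
$\Sigma_a=2^{X_a}$, $\Gamma_e=2^{Y_e}$, and the remaining free variables are
the parameters. We call that formula \emph{prenex} if its \emph{matrix}
$\varphi$ is in \LTL.
\end{definition}

As in~\cite{DP21}, the Skolem function is chosen after the free variables are
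interpreted. Given a quantification prefix, let $\mathsf{Dep}(e)$ be the set
of universal blocks that precede the existential block $e$. The classic,
behavioral, and weak-behavioral semantics correspond to taking $D(e,t)$ to
be, respectively,
\[
\mathsf{Dep}(e)\times\N,\qquad \mathsf{Dep}(e)\times[0,t],\qquad
(\Tr\times[0,t))\cup(\mathsf{Dep}(e)\times\{t\}).
\]

A pattern is \emph{regular} if each relation
$\{(s,t)\mid(a,s)\in D(e,t)\}$ is \MSO-definable in $(\N,<)$. It is
\emph{time-invariant} if there are arbitrary sets $W_{e,a}\subseteq\Z$,
called \emph{windows}, such that $(a,s)\in D(e,t)$ iff $s-t\in W_{e,a}$.

\begin{lemma}\label{lmm:self}
For every pattern $D$, each relation $\{(s,t)\mid(a,s)\in D(e,t)\}$ is
definable in \DQLTL.
\end{lemma}

\begin{proof}
Mark $s$ and $t$ by free variables, and let the matrix require
$y_e(t)=x_a(s)$. If $(e,t)$ reads $(a,s)$, it can copy this value. Otherwise,
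flipping $x_a(s)$ leaves $y_e(t)$ unchanged, and so no Skolem function wins.
\end{proof}

\paragraph{Rounds.}
A regular pattern has a finite description. Consider deterministic automata
reading the two marks $s$ and $t$. The action of the unmarked letter on their
states is ultimately periodic. Hence there is $p\geq1$ such that acceptance
depends only on the order of $s$ and $t$ and on the numbers $\min(s,t)$ and
$|s-t|$, where numbers that are at least $p$ and congruent modulo $p$ need
not be distinguished.

Group the instants into \emph{rounds} of length $p$, and regard the cell
$(a,pS+r)$, for $0\leq r<p$, as round $S$ of a new track $(a,r)$. Do the same
for agents. In the resulting pattern $D^p$, each agent $e$ has three sets of
tracks, its \emph{past} $P_e$, its \emph{future} $F_e$, and its
\emph{initial view} $I_e$, such that:
\begin{itemize}
\item for $1\leq S\leq T-2$, the cell $(e,T)$ reads $(a,S)$ iff $a\in P_e$;
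\item for $1\leq T\leq S-2$, the cell $(e,T)$ reads $(a,S)$ iff $a\in F_e$;
\item for $S\geq2$, the cell $(e,0)$ reads $(a,S)$ iff $a\in I_e$.
\end{itemize}
Moreover, for $T\geq2$ and $d\in\{-1,0,1\}$, whether $(e,T)$ reads $(a,T+d)$
does not depend on $T$. We write $K_e=P_e\cap F_e$ and $M_e=P_e\cup F_e$. An
agent is \emph{forward} if $F_e\subsetneq P_e$ and \emph{backward} if
$P_e\subsetneq F_e$.

\begin{definition}[Tame pattern]\label{def:tame}
The \emph{obstacles} of a regular pattern are the following, where $e$ and
$e'$ are possibly equal agents of $D^p$.
\begin{itemize}
\item A \emph{fork}: two sets in the family
$\bigcup_e\{P_e,F_e,I_e\}$ are incomparable.
\item A \emph{hole}: for some $a\in K_e$ and $d\in\{-1,0,1\}$, the cells
$(e,T)$ with $T\geq2$ do not read $(a,T+d)$.
\item A \emph{crossing}: $P_e\not\subseteq K_{e'}$ and
$F_{e'}\not\subseteq K_e$.
\item A \emph{prophecy}: $F_e\subsetneq I_{e'}\subsetneq P_e$.
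\end{itemize}
A pattern is \emph{tame} if it is regular and has no obstacle.
\end{definition}

Our proofs work for every $p$ as above, so Theorem~\ref{thm:main} shows that
tameness does not depend on this choice. The three semantics
of~\cite{DP21} are tame. Here is an example of each obstacle.
\begin{itemize}
\item Fork: $y$ reads the past of $x$, and $y'$ reads the past of $x'$.
\item Hole: $y(t)$ reads all values $x(s)$ with $s\neq t$.
\item Crossing: both $y$ and $y'$ read the past of $x$ and $x'$, and $y'$
also reads the rest of $x$.
\item Prophecy: $y$ reads the past of $x$ and $x'$, the bit $y'(0)$ reads all
of $x$, and the later values of $y'$ read nothing.
\end{itemize}

\section{Tame Patterns}

We say that $D$ is \emph{eliminable} if $\Q_DL$ is effectively
$\omega$-regular for every $\omega$-regular $L$. A \emph{solution} for $L$ is
a definable function $\Theta(\pi,x)$ such that $\Theta(\pi,\cdot)$ is a
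$D$-Skolem function for every $\pi$, and wins $L$ on $\pi$ whenever
$\pi\in\Q_DL$. We say that $D$ is \emph{solvable} if a solution can be
computed for every $\omega$-regular $L$. Solvable patterns are eliminable,
because
\begin{equation}\label{eq:solution}
\Q_DL=\{\pi\mid(\pi,x,\Theta(\pi,x))\in L\text{ for all }x\}.
\end{equation}

Two families of patterns serve as building blocks. Both have tracks
$1,\ldots,m$ and agents $0,\ldots,m$. The \emph{behavioral} pattern $B_m$ and
the \emph{retrograde} pattern $R_m$ are given by
\[
B_m(i,t)=[1,i]\times[0,t],\qquad R_m(i,t)=[1,i]\times[t,\infty).
\]
Note that $B_0$ is the classic existential quantifier, and that $B_1$ with
one-letter output alphabets is the classic universal one.

\subsection{Behavioral quantifiers}

The first lemma is essentially the known solution of hierarchical
synthesis~\cite{PR90,KV01,FS05,DP21}. We prove it in the form that we need,
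with parameters.

\begin{lemma}\label{lmm:forward}
Every $B_m$ is solvable.
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=0$ is (F2). For $m>0$, let $\Aut$ be a
deterministic parity automaton for $L$, with set of states $Z$. Let agent
$m-1$ output, in addition to its own letter, a table
$\rho(t):Z\times\Sigma_m\to\Gamma_m$. Given $\pi$, $x$, $y_{<m}$, and $\rho$,
define $y_m$ together with the run $q_0q_1\ldots$ of $\Aut$ on $(\pi,x,y)$ by
$y_m(t)=\rho(t)(q_t,x_m(t))$. Let $L'$ be the $\omega$-regular set of tuples
$(\pi,x_{<m},y_{<m},\rho)$ such that this run is accepting for all $x_m$.

Evaluating the tables turns a $B_{m-1}$-Skolem function into a $B_m$-Skolem
function, in a definable way. If the former wins $L'$ on $\pi$, the latter
wins $L$ on $\pi$. It remains to show that
$\Q_{B_m}L\subseteq\Q_{B_{m-1}}L'$.

Let $\theta$ win $L$ on $\pi$, and fix its components for the agents below
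$m$. Consider the parity game with positions $(h,q)$, where $h$ is a finite
history of the tracks below $m$ and $q\in Z$. The opponent picks the next
input letter $(\sigma,\sigma_m)$ and moves to $(h\sigma,q,\sigma_m)$. Agent
$m$ picks an output letter and moves to $(h\sigma,q')$. Here $q'$ is the next
state of $\Aut$, determined by these letters, by $\pi(|h|)$, and by the fixed
components. The last component of $\theta$ wins this game, so by (F3) a
positional strategy does. Such a strategy assigns a table to every history
$h\sigma$. Agent $m-1$ reads this history and can output the table, which
wins $L'$.
\end{proof}

\subsection{Retrograde quantifiers}

Retrograde quantifiers do not describe games played from a first move on. For
example, $y(t+1)$ can be made equal to $x(t)$ for all but finitely many $t$,
although it reads only later values of $x$. It is enough to choose a
representative in each class of traces modulo finite differences, and to
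answer according to the representative. This is the hat puzzle of Gabay and
O'Connor, see~\cite{HT08}. We eliminate the quantifier by working on one such
class at a time.

For an alphabet $\Sigma$, the \emph{$\Sigma$-forest} has the words
$\xi\in\Sigma^{[t,\infty)}$ as its nodes of height $t$. The children of a
node $\xi$ of height $t+1$ are the nodes $\sigma\xi$ of height $t$, for
$\sigma\in\Sigma$. The leaves are the words $x\in\Sigma^\omega$, and the
ancestors of $x$ are its suffixes $x_{\geq t}$. Two leaves lie in the same
connected component iff they differ at finitely many instants. An
$R_m$-Skolem function is a tuple $f_0,\ldots,f_m$, where $f_i$ labels the
$(\Sigma_1\times\cdots\times\Sigma_i)$-forest with letters of $\Gamma_i$.

A \emph{$(\Sigma,\Gamma)$-property} is a set $\Phi$ of triples $(\pi,C,f)$,
where $C$ is a component of the $\Sigma$-forest and $f:C\to\Gamma$. Consider
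a finite set $Z$, an element $z_0\in Z$, and a function
$\delta:\Pi\times(Z\times\Gamma)^\Sigma\to Z$. They assign a state $r(\xi)$
to each node of $C$: leaves get $z_0$, and a node $\xi$ of height $t+1$ gets
\[
r(\xi)=\delta\bigl(\pi(t),(r(\sigma\xi),f(\sigma\xi))_{\sigma\in\Sigma}\bigr).
\]
The \emph{spine word} of a leaf $x\in C$ has as its $t$-th letter
\[
\bigl(\pi(t),\;x(t),\;(r(\sigma x_{>t}),f(\sigma x_{>t}))_{\sigma\in\Sigma}\bigr).
\]
We call $\Phi$ \emph{recognizable} if there are $Z,z_0,\delta$ and an
$\omega$-regular language $N$ such that, for all $(\pi,C,f)$ and
\emph{every} leaf $x\in C$, we have $(\pi,C,f)\in\Phi$ iff the spine word of
$x$ is in $N$.

\begin{lemma}\label{lmm:backward}
Every $R_m$ is eliminable.
\end{lemma}

\begin{proof}
We give three effective constructions.

\emph{Matrix.} For an $\omega$-regular $L$, let $\Phi_L$ state that
$(\pi,x,(f(x_{\geq t}))_{t\in\N})\in L$ for all leaves $x\in C$. Let $\Aut$
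be a deterministic parity automaton for $L$. For $\xi$ of height $t$, let
$r(\xi)$ be the set of states reached by $\Aut$ after $t$ letters, along the
leaves below $\xi$. This set is determined by $\pi(t-1)$ and by the states
and labels of the children. Fix any leaf $x\in C$. Every leaf of $C$ lies
below some $x_{\geq t}$. Thus $\Phi_L$ holds iff, for all $t$ and all
$q\in r(x_{\geq t})$, the automaton $\Aut$ accepts from $q$ the suffix of
$(\pi,x,(f(x_{\geq s}))_{s})$ starting at $t$. This is an \MSO property of
the spine word, so $\Phi_L$ is recognizable.

\emph{Existential step.} Let $\Phi$ be a recognizable
$(\Sigma,\Gamma\times\Gamma')$-property, and let $\Phi'$ hold on $(\pi,C,f)$
iff $(\pi,C,(f,g))\in\Phi$ for some $g:C\to\Gamma'$. Let $r'(\xi)$ be the set
of values of $r(\xi)$ as $g$ varies. Since the subtrees of distinct children
are disjoint, $r'$ is computed by the subset construction.

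Fix a leaf $x$, with spine word $w'$ for $r'$ and $f$. The component $C$ is
the disjoint union of the nodes $x_{\geq t}$ and of the finite subtrees
rooted at the nodes $\sigma x_{>t}$ with $\sigma\neq x(t)$. The labeling $g$
can be chosen independently on these parts. Therefore, as $g$ varies, the
spine words of $x$ for $r$ and $(f,g)$ are exactly the words $w$ such that:
\begin{itemize}
\item $w$ and $w'$ agree on $\pi$, on $x$, and on the labels in $\Gamma$;
\item for $\sigma\neq x(t)$, the state in entry $\sigma$ of $w(t)$ belongs to
the set in entry $\sigma$ of $w'(t)$;
\item the state in entry $x(t)$ of $w(t)$ is $z_0$ if $t=0$, and is obtained
by $\delta$ from $w(t-1)$ otherwise.
\end{itemize}
The existence of such a $w$ in $N$ is an \MSO property of $w'$. Hence $\Phi'$
is recognizable.

\emph{Universal step.} The components of the $(\Sigma\times\Sigma')$-forest
correspond to pairs of components, and we write them as $C\otimes C'$. Let
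$\Phi$ be a recognizable $(\Sigma\times\Sigma',\Gamma)$-property. Let $\Phi'$
hold on $(\pi,C,f)$ iff $(\pi,C\otimes C',\hat f)\in\Phi$ for all $C'$, where
$\hat f(\xi,\xi')=f(\xi)$. By induction on the height, the state of
$(\xi,\xi')$ under $\hat f$ does not depend on $\xi'$, and it can be computed
on the $\Sigma$-forest. The spine word of $(x,x')$ is then a letter-by-letter
function of $x'$ and of the spine word of $x$. Requiring it to be in $N$ for
all $x'$ shows that $\Phi'$ is recognizable.

To conclude, observe that $\pi\in\Q_{R_m}L$ iff
\[
\exists f_0\,\forall C_1\,\exists f_1\cdots\forall C_m\,\exists f_m\;\Phi_L .
\]
Here $C_i$ ranges over the components of the $\Sigma_i$-forest, $f_i$ labels
$C_1\otimes\cdots\otimes C_i$, and $\Phi_L$ is evaluated on
$C_1\otimes\cdots\otimes C_m$ with all the labelings lifted to it. In one
direction we restrict a Skolem function to the components. In the other we
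choose witnesses for all components, by the axiom of choice, and take their
union. By the three constructions, the displayed property is recognizable
over one-letter alphabets $\Sigma$ and $\Gamma$. That forest is a single
path, whose spine word is a definable function of $\pi$. Hence $\Q_{R_m}L$ is
effectively $\omega$-regular.
\end{proof}

\subsection{Elimination of tame quantifiers}

For patterns $D$ and $D'$ with disjoint tracks and agents, let $D;D'$ be
their union, in which the output cells of $D'$ additionally read all the
input cells of $D$. Then
\[
\Q_{D;D'}L=\Q_D(\Q_{D'}L),
\]
where the inner quantifier treats the inputs and outputs of $D$ as
parameters. Indeed, a $(D;D')$-Skolem function amounts to a $D$-Skolem
function together with a $D'$-Skolem function for each input of $D$. It
follows that sequencing preserves eliminability. It also preserves
solvability, as definable functions are closed under composition.

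\begin{theorem}\label{thm:tame}
Every tame pattern $D$ is eliminable. If it has no backward agent, it is
solvable.
\end{theorem}

\begin{proof}
Grouping $p$ letters into one preserves $\omega$-regularity in both
directions, so we may replace $D$ by $D^p$. We reduce it to a sequence of
behavioral and retrograde patterns in three steps.

\emph{Step 1: levels.} Since there is no fork, the sets $P_e,F_e,I_e$,
together with $\emptyset$ and $\Tr$, form a chain. This chain contains all
the sets $K_e$ and $M_e$. Call a member $H$ of it a \emph{cut} if no agent
$e$ satisfies $K_e\subsetneq H\subsetneq M_e$. Let
$\emptyset=H_0\subsetneq\cdots\subsetneq H_\ell=\Tr$ be the cuts, and put
$H_{\ell+1}=\Tr$.

Every $K_e$ is a cut. Suppose that $K_{e'}\subsetneq K_e\subsetneq M_{e'}$.
Then neither $P_e$ nor $F_e$ is included in $K_{e'}$, and one of $P_{e'}$ and
$F_{e'}$ is not included in $K_e$. In both cases we have a crossing.

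We say that $e$ has \emph{level} $i$ if $K_e=H_i$. In this case
$M_e\subseteq H_{i+1}$, because $H_{i+1}$ is a cut. A forward agent and a
backward agent of the same level would form a crossing. Call a level
\emph{backward} if it has a backward agent, and \emph{forward} otherwise.
Finally, there is no prophecy, so each $I_e$ is either a cut or satisfies
$H_i\subsetneq I_e\subsetneq H_{i+1}$ for a backward level $i$.

\emph{Step 2: tables.} Define a pattern $D_0$ in which nobody reads the
rounds $0,1,2$. For $S\geq3$, the cell $(e,0)$ reads $(a,S)$ iff $a\in I_e$,
and a cell $(e,T)$ with $T\geq1$ reads $(a,S)$ iff
\[
a\in K_e,\quad\text{or}\quad a\in P_e\text{ and }S\leq T-2,
\quad\text{or}\quad a\in F_e\text{ and }S\geq T+2 .
\]
Since there is no hole, $D_0(e,T)\subseteq D(e,T)$. The difference
$D(e,T)\setminus D_0(e,T)$ lies within the rounds $0,1,2,T-1,T,T+1$.

Let $(e,T)$ output a table that maps the contents of six rounds to
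$\Gamma_e$. We evaluate it on the actual contents of these rounds, with a
default letter in every cell outside $D(e,T)\setminus D_0(e,T)$. Evaluation
turns each table-valued $D_0$-Skolem function into a $D$-Skolem function.
Every $D$-Skolem function arises in this way, by fixing its arguments in
$D_0(e,T)$ and tabulating it over the others. Moreover, evaluation is
definable, because $D$ is regular. Thus it suffices to prove the theorem for
$D_0$.

\emph{Step 3: shifting time.} For $0\leq i\leq\ell$, enumerate the $m_i$
tracks of $H_{i+1}\setminus H_i$ so that every member of the chain meets them
in an initial segment. Let $G_i$ be the pattern $B_{m_i}$ on these tracks if
level $i$ is forward, and $R_{m_i}$ if it is backward. For an initial segment
$V$, let $g_i(V)$ be the agent of $G_i$ that reads the tracks in $V$.
Consider
\[
G=G_0;\cdots;G_\ell;\forall ,
\]
where $\forall$ is a classic universal quantifier over one extra track.

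Store the input rounds $0,1,2$ in the first letter of the extra track, and
move every input round $S\geq3$ to instant $S-3$. Move the outputs as
follows, where in the first three items $e$ has level $i$ and $T\geq1$.
\begin{itemize}
\item If $e$ is forward, $(e,T)$ goes to $(g_i(M_e\setminus H_i),T-5)$ when
$T\geq5$, and to $(g_i(\emptyset),0)$ otherwise.
\item If $e$ is backward, $(e,T)$ goes to $(g_i(M_e\setminus H_i),T-1)$.
\item If $P_e=F_e$, then $(e,T)$ goes to $(g_i(\emptyset),T-1)$.
\item The cell $(e,0)$ goes to $(g_i(I_e\setminus H_i),0)$, where $H_i$ is
the largest cut included in $I_e$. By Step 1, either $I_e=H_i$ or level $i$
is backward.
\end{itemize}
Each output cell of $D_0$ is sent to a cell of $G$ that reads exactly the
same input values. Boundedly many outputs are sent to the same cell, so
product alphabets can hold them, and unused components are ignored. These
bounded shifts are definable. The statement now follows from
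Lemmas~\ref{lmm:forward} and~\ref{lmm:backward}.
\end{proof}

\section{Patterns with Obstacles}

In this section $D$ is regular, and tracks and agents are those of $D^p$. For
$s\geq1$ we call round $4s$ the \emph{input slot} $s$, and for $t\geq0$ we
call round $4t+2$ the \emph{output slot} $t$. Then agent $e$ at output slot
$t$ reads track $a$ at input slot $s$ iff
\[
s\leq t\text{ and }a\in P_e,\qquad\text{or}\qquad s>t\text{ and }a\in F_e .
\]
At round $0$, it reads that cell iff $a\in I_e$. A \emph{marker} at slot $s$
of track $a$ is a universal variable that is true in that cell and nowhere
else. Different markers, and outputs with different roles, use different
variables.

\subsection{Forks, holes, and crossings}

Each of the first three obstacles allows the matrix to compare neighboring
points of a grid.

\begin{theorem}\label{thm:grid}
Let $D$ be a regular pattern with a fork, a hole, or a crossing. Then the
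truth of prenex \DQLTL sentences is undecidable, and some prenex formula
defines a language that is not $\omega$-regular.
\end{theorem}

\begin{proof}
Let $\Til$ be a finite set of Wang tiles and let
$\Omega=\{(i,j)\mid 2\leq i\leq j-2\}$. As $\Omega$ contains arbitrarily
large squares, $\Til$ tiles $\Omega$ iff it tiles the plane, by compactness.
We construct a sentence that is true iff $\Til$ tiles $\Omega$.

In each case we describe the \emph{legal} inputs, in which all variables that
we do not mention are false. A legal input codes a point of $\Omega$, and the
output \emph{reports} a tile for it. The matrix requires some existential
variables to count time modulo $4p$, and it imposes a further condition if
the input is legal. With this counter, legality and the condition are
first-order, and so the matrix is in \LTL by (F1). In the Skolem functions
that we build, outputs take a default value whenever their description does
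not apply.

\emph{Fork.} Let $V_1$ and $V_2$ be the incomparable sets, and take
$a\in V_1\setminus V_2$ and $b\in V_2\setminus V_1$. For $k=1,2$, let
$o_k(n)$ be output slot $n$, output slot $0$, or round $0$ of agent $e$,
according to whether $V_k$ is given as $P_e$, $F_e$, or $I_e$. Within the
input slots $1,\ldots,n$, the cell $o_k(n)$ reads exactly the tracks in
$V_k$.

A legal input has markers $i,j,n$ on $a$ and $i',j'$ on $b$, where $(i,j)$
and $(i',j')$ lie in $\Omega_n=\Omega\cap[1,n]^2$. The cell $o_1(n)$ must
hold a tile $A$, reported for $(i,j)$, and $o_2(n)$ must hold a tile $B$. We
require that $A=B$ if $(i',j')=(i,j)$, that $B$ fits east of $A$ if
$(i',j')=(i+1,j)$, and that $B$ fits north of $A$ if $(i',j')=(i,j+1)$.

Given a tiling, each cell answers with the tile of the point that it reads.
Conversely, take a winning Skolem function and fix $n$. Then $A$ depends only
on $(i,j)$ and $B$ only on $(i',j')$. These two functions coincide and tile
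$\Omega_n$. By K\"onig's lemma, $\Omega$ has a tiling.

\emph{Hole.} Let $e,a,d$ form a hole, and let $o(s)$ be round $4s-d$ of agent
$e$. This cell reads all input slots of $a$ except $s$. For $(i,j)\in\Omega$,
the legal input $x^{i,j}$ has one variable that is true exactly at the slots
$2,4,\ldots,2i$ and $3,5,\ldots,2j+1$ of $a$. We require that the cells
\[
o(2i),\quad o(2i+2),\quad o(2j+1),\quad o(2j+3)
\]
hold the west, east, south, and north colors of a tile, which is the one
reported for $(i,j)$.

The inputs $x^{i,j}$ and $x^{i+1,j}$ differ only at slot $2i+2$, so $o(2i+2)$
holds the same color on both. Hence the tiles reported by a winning Skolem
function match horizontally. Likewise, $o(2j+3)$ makes them match vertically.
Conversely, given a tiling, $o(2k)$ reads $j$ from the odd slots and outputs
the color between $(k-1,j)$ and $(k,j)$. The cell $o(2k+1)$ reads $i$ from
the even slots and outputs the color between $(i,k-1)$ and $(i,k)$.

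\emph{Crossing.} Take $b\in P_e\setminus K_{e'}$ and
$a\in F_{e'}\setminus K_e$. Put $c=-2$ if $a\notin F_e$. Otherwise
$a\notin P_e$, and we put $c=0$. In both cases,
\begin{equation}\label{eq:blind}
\text{$e$ at slot $j+c+1$ reads neither slot $j$ nor slot $j+1$ of $a$.}
\end{equation}
Define $c'$ in the same way from $e'$ and $b$.

A legal input has a marker $i$ on $b$ and a marker $j$ on $a$, with
$(i,j)\in\Omega$. Agent $e$ must output tiles $A$ and $A^+$ at the slots
$j+c$ and $j+c+1$. Agent $e'$ must output tiles $B$ and $B^+$ at the slots
$i+c'$ and $i+c'+1$. We require that $A=B$, that $A^+$ fits north of $A$,
and, if $(i+1,j)\in\Omega$, that $B^+$ fits east of $B$. The reported tile is
$A$.

For a winning Skolem function, \eqref{eq:blind} gives $A^+(i,j)=A(i,j+1)$.
Its analogue for $e'$ gives $B^+(i,j)=B(i+1,j)$. So the reported tiles form a
tiling of $\Omega$. Conversely, let a tiling be given. Agent $e$ at slot $t$
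looks for the marker $i\leq t$, which it can do because $b\in P_e$, and
outputs the tile of $(i,t-c)$. Agent $e'$ at slot $t$ looks for the marker
$j>t$, which it can do because $a\in F_{e'}$, and outputs the tile of
$(t-c',j)$. Since $i\leq j-2$, the markers are found at all four relevant
slots.

By (F4), this proves undecidability. For the second claim, take the four
tiles over the colors $\{0,1\}$ in which west equals south and east equals
north. In a tiling of $\Omega$, the west color of $(i,j)$ is a function of
$i+j$, and every such function occurs. Add four free variables that mark two
points of $\Omega$, at the slots that code their coordinates in legal inputs.
Require that a tile reported for the first point has west color $0$, and that
one reported for the second has west color $1$. By the arguments above, the
formula holds iff some tiling of $\Omega$ meets these two constraints, that
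is, iff the two points have different coordinate sums. For the points $(2,j)$
and $(i,i+2)$ this means $j\neq2i$, which is not $\omega$-regular by pumping.
\end{proof}

\subsection{Prophecies}

A prophecy provides only one output cell with the relevant view of the
future. We use it to choose between two liveness conditions. A forward agent,
who cannot know the choice, is then forced to count.

\begin{theorem}\label{thm:prophecy}
Let $D$ be a regular pattern with a prophecy. Then \DQLTL defines the
predicate $U_1$. In particular, it defines a language that is not
$\omega$-regular, and its satisfiability problem is undecidable.
\end{theorem}

\begin{proof}
Let $F_e\subsetneq I_{e'}\subsetneq P_e$, and take $a\in I_{e'}\setminus F_e$
and $b\in P_e\setminus I_{e'}$. On both tracks, agent $e$ reads the past
slots and no future slot. Let $\beta$ be a bit output by $e'$ at round $0$.
It reads all the slots of $a$ and none of $b$.

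A free variable $w$ marks a set of slots, whose maximal intervals we call
\emph{phases}. We say that $w$ is \emph{proper} if it has infinitely many
phases, each with at least two slots. Let phase $k$ consist of the slots
$s_k,\ldots,s_k+n_k$. Using one variable for each of $a$, $b$, and $e$,
define:
\begin{itemize}
\item $z_k\in\{0,1\}$, the value of $b$ at input slot $s_k$;
\item $m_k$, the least $j\in[1,n_k]$ such that $a$ is true at input slot
$s_k+j$, or $0$ if there is none;
\item $\tau_k$, the least $j\in[1,n_k]$ such that $e$ outputs true at output
slot $s_k+j-1$, or $n_k$ if there is none.
\end{itemize}
Phase $k$ is \emph{early} if $\tau_k<m_k$, and it is a \emph{hit} if
$\tau_k=m_k$. Let $\gamma(w)$ be obtained by applying $\Q_D$ to the following
$\omega$-regular matrix.
\begin{itemize}
\item[(a)] If $\beta=1$ and infinitely many $z_k$ are $1$, then infinitely
many phases are early.
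\item[(b)] If $\beta=0$ and finitely many $z_k$ are $1$, then finitely many
phases are hits.
\end{itemize}
We claim that a proper $w$ satisfies $\gamma$ iff $n_k\to\infty$.

From right to left, let $c_k=z_0+\cdots+z_k$ and let $e$ play
$\tau_k=\max(1,n_k-c_k)$. Let $\beta=1$ iff $\liminf_k(n_k-m_k)$ is finite.
These choices respect $D$. Suppose that $\beta=1$ and $c_k\to\infty$. For
some $d$ we have $m_k\geq n_k-d$ infinitely often, whereas $\tau_k<n_k-d$ for
all large $k$. So (a) holds. Suppose instead that $\beta=0$ and $c_k$ is
bounded. Then $n_k-\tau_k$ is bounded and $n_k-m_k\to\infty$. So (b) holds.

From left to right, suppose for a contradiction that some Skolem function
wins, and that for some $n$ infinitely many phases have $n_k\leq n$. We
consider only inputs that are false everywhere, except possibly at slot $s_k$
of $b$ and at one slot $s_k+j$ of $a$, with $j\geq1$, in these short phases.
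The other phases have $z_k=m_k=0$, so they are neither early nor hits. We
drop them from the numbering. An input is then given by the sequences $(m_k)$
and $(z_k)$.

Let $v(m_0\ldots m_{k-1},\,z_0\ldots z_k)\in[1,n]$ be the value of $\tau_k$
when $m_k=0$. It is well defined, because $e$ reads no future slot of $a$ or
$b$. For the same reason, the outputs of $e$ at the slots $s_k+j-1$ with
$j\leq m_k$ are those that it gives when $m_k=0$. Therefore phase $k$ is
early iff $v<m_k$, and it is a hit iff $v=m_k$.

A \emph{history} is a pair $(\mu,\zeta)$ of prefixes of $(m_k)$ and $(z_k)$
of equal length. An extension of a history, possibly trivial, is \emph{safe}
if no added phase is early. We prove the following by induction on $r$.
\begin{quote}
There is a history all of whose safe extensions $(\mu',\zeta')$ satisfy
$v(\mu',\zeta'z)\leq n-r$ for both bits $z$.
\end{quote}
For $r=n$ this contradicts $v\geq1$. For $r=0$ any history works.

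Let $(\mu,\zeta)$ work for $r$. A \emph{triple} $(\mu',\zeta_0,\zeta_1)$
consists of two safe extensions $(\mu',\zeta_0)$ and $(\mu',\zeta_1)$ of
$(\mu,\zeta)$, where $\zeta_0\in\zeta0^*$. An extension of one triple to
another is \emph{productive} if it adds a hit to the first history and a bit
$1$ to the second.

Assume that every triple has a productive extension. Starting from
$(\mu,\zeta,\zeta)$, we obtain in the limit two inputs that differ only in
slots of $b$, and so have the same $\beta$. The first has finitely many bits
$1$ and infinitely many hits, so (b) forces $\beta=1$. The second has
infinitely many bits $1$ and finitely many early phases, so (a) forces
$\beta=0$. This is impossible.

Hence some triple has no productive extension. Append to it a phase with
$m=0$, with bit $0$ in the first history and bit $1$ in the second. We get a
triple $(\mu^*,\zeta_0^*,\zeta_1^*)$ none of whose extensions adds a hit to
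the first history. Every triple $(\mu',\zeta_0,\zeta_1)$ extending it
satisfies, for both bits $z$,
\begin{equation}\label{eq:descent}
v(\mu',\zeta_1z)<v(\mu',\zeta_00)\leq n-r .
\end{equation}
The second inequality is the induction hypothesis. If the first failed, a
further phase with $m=v(\mu',\zeta_00)$ and bits $0$ and $z$ would be a hit
in the first history and early in neither.

By~\eqref{eq:descent}, a further phase that is not early in the second
history is not early in the first one, continued with bit $0$. By induction
on the length, every safe extension of $(\mu^*,\zeta_1^*)$ is thus the second
history of a triple extending $(\mu^*,\zeta_0^*,\zeta_1^*)$. Using
\eqref{eq:descent} again, $(\mu^*,\zeta_1^*)$ works for $r+1$. The claim is
proved.

Finally, $U_1(X)$ holds iff $X$ is infinite and there is a proper $w$
satisfying $\gamma$ such that no element of $X$ lies between the first and
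the last slot of a phase. This is a \DQLTL formula. Its language is nonempty
and contains no ultimately periodic word, so it is not $\omega$-regular.
Undecidability follows from (F1) and (F5).
\end{proof}

\section{QLTL$(D)$ Expressiveness and Satisfiability}

We can now put the two sides together.

\begin{theorem}\label{thm:main}
For every pattern $D$, the following are equivalent.
\begin{enumerate}
\item $D$ is tame.
\item \DQLTL translates effectively into \QLTL.
\item Every \DQLTL formula defines an $\omega$-regular language.
\end{enumerate}
If $D$ is regular, they are also equivalent to the decidability of \DQLTL
satisfiability.
\end{theorem}

\begin{proof}
Item 1 implies Item 2 by Theorem~\ref{thm:tame} and induction on formulas.
Item 2 implies Item 3, as well as decidability, by (F1). If Item 3 holds,
then $D$ is regular by Lemma~\ref{lmm:self}, and it has no obstacle by
Theorems~\ref{thm:grid} and~\ref{thm:prophecy}. The same two theorems give
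undecidability for every regular pattern that is not tame.
\end{proof}

For time-invariant patterns, the characterization of decidability needs no
definability assumption.

\begin{theorem}\label{thm:invariant}
Let $D$ be time-invariant. Then \DQLTL satisfiability is decidable if, and
only if, $D$ is tame. In this case every window is eventually constant in
both directions. If $D$ is regular and not tame, already the truth of prenex
sentences is undecidable.
\end{theorem}

\begin{proof}
Suppose that a window $W=W_{e,a}$ is not eventually constant in some
direction. Then there are infinitely many $d$ such that exactly one of $d$
and $d-1$ is in $W$. For such a $d$, the cell $(a,t+d)$ is read by exactly
one of $(e,t)$ and $(e,t+1)$, and the two cases alternate as $d$ increases.
So for every $n$ there are an instant $t$ and instants
$u_1<u'_1<\cdots<u_n<u'_n$ such that, among these $2n$ cells of $a$, the cell
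$(e,t)$ reads exactly the $u_i$ and $(e,t+1)$ reads exactly the $u'_i$.

By Lemma~\ref{lmm:self}, a \DQLTL formula can quantify over all such
configurations. Consider the sentence stating that, for each of them, some
$D$-Skolem function wins the fork condition of Theorem~\ref{thm:grid}, with
markers at $u_i,u_j,u'_{i'},u'_{j'}$ and tiles at $(e,t)$ and $(e,t+1)$. By
the argument given there, it is true iff $\Til$ tiles every $\Omega_n$. Hence
\DQLTL is undecidable, and $D$ is not tame by Theorem~\ref{thm:main}.

If all windows are eventually constant in both directions, then $D$ is
regular and Theorem~\ref{thm:main} applies.

For the last claim, time-invariance gives $I_e=F_e$ for all agents. A
prophecy then reads $F_e\subsetneq F_{e'}\subsetneq P_e$, which implies
$P_e\not\subseteq K_{e'}$ and $F_{e'}\not\subseteq K_e$. So it yields a
crossing, and Theorem~\ref{thm:grid} covers all cases.
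\end{proof}

In planning and synthesis, one also wants a finite description of the Skolem
function, as provided for games by B\"uchi and Landweber~\cite{BL69}. This
requirement separates the two directions of time.

\begin{theorem}\label{thm:definable}
For every pattern $D$, all $\omega$-regular languages have a solution if, and
only if, $D$ is tame and has no backward agent.
\end{theorem}

\begin{proof}
The direction from right to left is in Theorem~\ref{thm:tame}. For the other
one, \eqref{eq:solution} shows that $\Q_D$ preserves $\omega$-regularity, so
$D$ is tame by Theorem~\ref{thm:main}. Suppose that $e$ is backward, and take
$a\in F_e\setminus P_e$. Require that, for all but finitely many $s$, the bit
output by $e$ at slot $s$ equals the bit of $a$ at slot $s$. On $a$, this
output reads exactly the slots after $s$, so the Gabay--O'Connor strategy
wins.

Now, a definable Skolem function has a Borel graph, and so it is measurable.
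Fill the slots of $a$ with independent fair bits, and make all other inputs
false. Each guess is independent of its target, so it is correct with
probability $1/2$. If the function were winning, these probabilities would
tend to $1$ by dominated convergence. Hence there is no solution.
\end{proof}

The case of processes is worth stating separately. Call $D$ \emph{causal} if
no cell $(e,t)$ reads an instant after $t$.

\begin{corollary}
Let $D$ be regular and causal. If the sets $P_e$ form a chain, then $\Q_D$
reduces, by a regular re-encoding of the matrix, to a single Behavioral \QLTL
prefix. Otherwise, the truth of prenex sentences is undecidable.
\end{corollary}

\begin{proof}
All the sets $F_e$, $I_e$, and $K_e$ are empty, so forks are the only
possible obstacles. If there is one, Theorem~\ref{thm:grid} applies. If there
is none, the proof of Theorem~\ref{thm:tame} sends all outputs to $G_0$,
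which is behavioral, and the rest of $G$ is a universal quantifier.
\end{proof}

\section{Related Work in Formal Methods}

Quantifiers with prescribed dependencies go back to Henkin~\cite{Hen61}.
Behavioral dependence was studied for Strategy Logic in~\cite{MMPV14} and for
\QLTL in~\cite{DP21}, whose Skolem-based approach we follow. Good-for-Game
QPTL~\cite{BBDM23} gives a compositional semantics to quantifiers that are
independent of the future of selected variables, and its behavioral fragment
is as expressive as \QLTL. Its symmetric treatment of the two players differs
from our setting, where only Skolem functions are restricted.

The closest classification is the information fork criterion of Finkbeiner
and Schewe~\cite{FS05}, which builds on~\cite{PR79,PR90,KV01}. More liberal
notions of hierarchy are studied in~\cite{BMB18}. These works concern causal
strategies with perfect recall. They also allow communication between
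processes, which patterns do not model. Our reduction for forks adapts the
classic undecidability argument of this line of work, and tilings have been
used for coordination problems before, e.g., in~\cite{BB15}. The tables in
Theorem~\ref{thm:tame} are a form of the prescriptions used in decentralized
control~\cite{NMT13}.

The elimination of the game quantifier, which corresponds to $B_1$, is due to
Kaiser~\cite{Kai11}. Kuperberg et al.~\cite{KNPS26} give a direct proof and
study finite-memory strategies with parameters. They also eliminate index
quantifiers over $\omega$-words. These results concern individual
quantifiers, whereas Theorem~\ref{thm:main} ranges over all dependency
patterns.

Two recent developments are related to Theorem~\ref{thm:prophecy}. The bit
$\beta$ can be seen as a set of branches of a tree. Quantification over Borel
sets of branches was studied in~\cite{BCMP26} through a conjecture on
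finite-memory determinacy. In~\cite{Bor26}, that conjecture is refuted and
the Borel monadic theory of the tree is shown undecidable. Our lower bound
also rests on a failure of finite memory, in a logic over $\omega$-words.
Furthermore, the language of block lengths tending to infinity arises from
the Ramsey quantifier on $\omega$-automatic relations~\cite{Gen26}.

\section{Conclusion}

We determined which dependency patterns keep \QLTL within the
$\omega$-regular languages, and which of them admit definable Skolem
functions. For regular patterns and for time-invariant ones, we also
determined when the resulting logic is decidable. Every tame quantifier
reduces to behavioral prefixes and their time reversals, and the behavioral
ones suffice whenever definable Skolem functions always exist.

Some questions remain open. When prophecies are the only obstacles, our
undecidability proof uses the quantifier under negation and further
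quantification, and we do not know whether the prenex fragment is decidable.
We have not classified decidability for patterns that are neither regular nor
time-invariant. Finally, we have not determined the exact complexity of each
tame pattern.

\end{document}
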